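# Universal Balanced Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a graph can be cut into pieces before the number and the sizes of the desired parts are known. Given a budget $B$, consider all lists of part sizes that can be achieved by cutting edges of total capacity at most $B$. We call a partitioning *universal* if, for every such list, its pieces can be merged into parts that exceed the listed sizes by a factor of at most $1+\varepsilon$.

For every fixed $0<\varepsilon\le 1/4$ we show that each $n$-vertex graph has a universal partitioning of cost $O(\log n)\cdot B$, and that this bound is tight. A randomized polynomial time algorithm achieves $O(\log^{1.5}n)\cdot B$ (Theorem 10 gives the dependence on $\varepsilon$). Achieving $o(\log^{1.5}n)\cdot B$ in polynomial time would improve the Arora–Rao–Vazirani ratio for balanced separators.

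We also consider random partitionings that have to serve each list with probability $1/2$. For these we determine, non-constructively, the dependence on $\varepsilon$ up to a factor $O(\log^2(1/\varepsilon))$. For exact sizes their worst-case cost is $\Theta(\sqrt n)\cdot B$.

## 1 Introduction

A parallel application is often divided into many more pieces than there are processors. The division is computed once, from the graph that describes the communication between tasks. A scheduler that sees only the sizes of the pieces then distributes them over the available machines. It does so again whenever machines are added, removed or slowed down.

The standard model for the division step is $(k,\nu)$-balanced partitioning. Here one seeks $k$ parts of at most $\nu n/k$ vertices, and the cut is compared with the best cut into $k$ equal parts. For $\nu=2$ cutting and scheduling can be separated, because any pieces of size at most $n/k$ can be packed greedily. For $\nu=1+\varepsilon$ this is false. Andreev and Räcke [AR06] therefore couple the two tasks. They build a decomposition tree and search its exponentially many prunings for a cheap one whose pieces can be packed. The resulting cut is tailored to one packing problem.

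In this work we ask whether this coupling is necessary. *Is there a single cheap cut whose pieces can be packed almost perfectly for every number of machines and every choice of machine sizes for which some cheap cut exists?*

Such a cut cannot simply contain all cheap cuts. On a path with unit capacities and budget $B=1$ this would cut every edge, although pieces of sizes $1,2,4,\dots$ suffice. The cut has to reproduce the part sizes of other cuts while using different edges.

We show that the answer is yes. Call the ratio between the cost of the cut and the budget the *overhead*. For fixed $0<\varepsilon\le1/4$ the optimal worst-case overhead is $\Theta(\log n)$ (Theorems 2 and 10). The logarithm is caused by machines of different sizes: if only the number of equal machines is unknown, the overhead is constant (Corollary 12).

In randomized polynomial time we obtain overhead $O(\log^{1.5}n)$, the ratio that [AR06] obtain for a single $k$. For a single $k$ that ratio has since been improved. For the universal problem it cannot be improved without a better algorithm for balanced separators (Theorem 3).

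Our algorithm never solves a packing problem. It groups the possible splits of pieces by the sizes they produce and buys the cheapest splits of each group. If another cheap cut uses a split that we did not buy, then we bought many similar splits that this cut does not use. The main work is to show that all missing splits can be replaced simultaneously, without an error that accumulates over the logarithmically many size scales.

### 1.1 Related Work

For $\nu=2$ Even et al. [ENRS99] obtained the ratio $O(\log n)$, and Krauthgamer, Naor and Schwartz [KNS09] improved it to $O(\sqrt{\log n\log k})$. For $\nu=1+\varepsilon$ the ratio $O(\log^{1.5}n/\varepsilon^2)$ of [AR06] was improved to $O(\log n)$ by Feldmann and Foschini [FF15]. Both of these algorithms need $k$ and treat equal sizes, and the exponent of their running time depends on $\varepsilon$. A running time polynomial in $1/\varepsilon$ is impossible for such ratios unless P=NP, even on grids and trees [Fel13].

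Parts of different prescribed sizes were studied by Krauthgamer et al. [KNST14], who obtained the ratio $O(\log n)$ while exceeding the sizes by a constant factor. Makarychev and Makarychev [MM14] obtained $O(\sqrt{\log n\log k})$ with the factor $5+\varepsilon$. Both algorithms need the sizes before they cut. Corollary 11 achieves the factor $1+\varepsilon$ with cuts computed before the sizes are known, at the larger ratio $O(\log^{1.5}n)$.

Stein and Zhong [SZ19] and Eberle et al. [EHM+23] group jobs into a bounded number of bags before the machines are known. Their setting has no graph, so every grouping is equally cheap. We use the word "universal" in the sense of Jia et al. [JLN+05]. We are not aware of earlier work on our question.

From [AR06] we take the decomposition tree and its analysis through almost monochromatic sets (Section 3.1). The rounding step in Claim 9 is due to Lenstra, Shmoys and Tardos [LST90]. The counting argument of Section 4 is similar in spirit to the pigeonhole argument of Eisenbrand and Shmonin [ES06].

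### 1.2 Basic Notations and Definitions

Let $G=(V,E)$ be a graph with $n\ge 2$ vertices and nonnegative edge capacities. A *partitioning* $P$ divides $V$ into nonempty *pieces*, and $\mathrm{cost}(P)$ is the capacity of the edges between different pieces. For $U\subseteq V$, $\mathrm{cost}_U(P)$ counts only the edges with both ends in $U$. We assume $0\le\varepsilon\le1/4$ throughout.

A *size vector* is a list $\vec b=(b_1,\dots,b_k)$ of positive integers with sum at least $n$. We say that $P$ *fits $\vec b$ with factor $\nu$* if its pieces can be put into $k$ bins so that bin $i$ receives at most $\nu b_i$ vertices. Merging the pieces in each bin does not increase the cost. Let $\mathrm{OPT}(\vec b)$ be the least cost of a partitioning that fits $\vec b$ with factor 1.

We write $P\to_\nu Q$ if $P$ fits the list of piece sizes of $Q$ with factor $\nu$. If $P$ refines $Q$, then $P\to_1Q$. If $P\to_\nu Q$ and $Q\to_{\nu'}R$, then $P\to_{\nu\nu'}R$.

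**Definition 1** *A partitioning $P$ is $(B,\varepsilon)$-universal if it fits every $\vec b$ with $\mathrm{OPT}(\vec b)\le B$ with factor $1+\varepsilon$. Equivalently, $P\to_{1+\varepsilon}Q$ for every $Q$ of cost at most $B$.*

The *overhead* $\rho(n,\varepsilon)$ is the least $\rho$ such that every graph with at most $n$ vertices has, for every $B>0$, a $(B,\varepsilon)$-universal partitioning of cost at most $\rho B$. The cost is measured before any merging.

The *randomized overhead* $\bar\rho(n,\varepsilon)$ is defined in the same way for distributions over partitionings of cost at most $\rho B$. Here we require that $P\to_{1+\varepsilon}Q$ holds with probability at least $1/2$ for each $Q$ of cost at most $B$. Clearly $\bar\rho\le\rho$.

A cut of a set $U$ is *$\delta$-balanced* if both sides have at least $\delta|U|$ vertices. We use the following observation twice.

$(*)$ *If $\delta\le1/3$ and no piece of $Q$ contains more than $(1-\delta)|U|$ vertices of $U$, then $U$ has a $\delta$-balanced cut of capacity at most $\mathrm{cost}_U(Q)$.*

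Indeed, if some piece contains at least $\delta|U|$ vertices of $U$, it forms one side. Otherwise we collect pieces until they contain at least $\delta|U|$ vertices of $U$. They then contain fewer than $2\delta|U|$.

## 2 Hardness Results for Universal Partitioning

We first bound the overhead from below. The bound is $\Omega(\log n)$ for constant $\varepsilon$ and $\Omega(\sqrt n)$ for $\varepsilon=0$.

**Theorem 2** *Let $n\ge4$ and $d=\lfloor\min\{1/(4\varepsilon),\sqrt n/2\}\rfloor$, where $1/0=\infty$. Then $\bar\rho(n,\varepsilon)=\Omega(d\log n/\log(2d))$, even for disjoint unions of paths.*

*Proof.* Let $R=64d^2$, and let $J\ge0$ be the largest integer with $4d^2R^J\le n$. For each *level* $j=0,\dots,J$ put $u_j=4^{J-j}$ and $m_j=R^j$.

For each level $j$ and each $a\in\{d,\dots,2d-1\}$ the graph contains $m_j$ paths of kind $(j,a)$. Such a path consists of two *halves* with $au_j$ vertices each, joined by a *bridge* of capacity $1/m_j$. All other edges have capacity $d(J+1)$.

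Level $j$ has fewer than $3d^2u_jm_j$ vertices, and $u_jm_j$ grows by the factor $16d^2$ from one level to the next. Hence the levels before $j$ together have at most
$$\frac{3d^2}{16d^2-1}\,u_jm_j\le\frac{u_jm_j}{5}$$
vertices. In particular, the graph has at most $4d^2R^J\le n$ vertices.

Set $B=1$. Let $Q_{j,a}$ consist of the components that remain when the bridges of kind $(j,a)$ are deleted. Its cost is 1. Suppose that $\mathrm{cost}(P)<d(J+1)$, so that $P$ splits no half, and that $P\to_{1+\varepsilon}Q_{j,a}$. We follow the halves of level $j$ in the packing. Their sizes are multiples of $u_j$ and are at least $du_j$.

A bin of level $i$ has size $su_i$ for an integer $s\le4d-2$. Since $\varepsilon s<1$, it receives fewer than $(s+1)u_i$ vertices. For $i>j$ this is less than $du_j$, so the bin receives no half of level $j$. For $i=j$ it receives at most $su_j$ vertices of level $j$. The bins of levels $i<j$ together receive at most $u_jm_j/4$ vertices.

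The sizes of the bins of level $j$ add up to the number of vertices of level $j$. So all but at most $m_j/4$ of these bins receive exactly their size in vertices of level $j$. Among the $2m_j$ bins of size $au_j$, at least $7m_j/4$ do. As $a<2d$, each of them contains exactly one half of level $j$, and this half has kind $(j,a)$. Thus $P$ cuts bridges of kind $(j,a)$ with total capacity at least $7/8$.

There are $d(J+1)$ kinds. A distribution as in the definition of $\bar\rho$ therefore either uses a partitioning of cost at least $d(J+1)$ or has expected cost at least $\frac7{16}d(J+1)$. Finally, $R^{J+2}>n$ gives $J+1\ge\log n/(2\log R)$. ■

An algorithm has to find a good separator on every level. Consequently the logarithm above and the loss of the separator algorithm multiply.

**Theorem 3** *Suppose a polynomial time algorithm finds $(B,1/4)$-universal partitionings of cost at most $r(n)B$ in graphs with at most $n$ vertices, where $r(n)\le n$. Then, in a graph with an even number $N$ of vertices, one can find in polynomial time a $1/3$-balanced cut whose capacity is $O(r(N^5)/\log N)$ times that of a minimum bisection. The same implication holds for randomized algorithms.*

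*Proof.* Let $H$ be the given graph, and let $S$ be the capacity of its minimum bisection. If $S=0$, apply $(*)$ to the components formed by the edges of positive capacity. Otherwise we try polynomially many powers of two, and may assume $S\le B\le2S$.

Let $J=\lfloor\log_2N\rfloor$, $u_j=2^{J-j}$ and $m_j=8^j$. For $j=0,\dots,J$, level $j$ of a new graph consists of $m_j$ copies of $H$ with capacities divided by $m_j$. In these copies every vertex is enlarged to a path of $u_j$ vertices whose edges have capacity $2N^5B$. The new graph has at most $\frac43N8^J\le N^5$ vertices. Let $P$ be the output of the algorithm on it. Since $P$ cuts none of the paths, it induces a partitioning of $H$ in every copy.

Let $Q_j$ bisect the copies of level $j$ optimally and keep every other copy as one piece. Its cost is $S$, so $P\to_{5/4}Q_j$. A bin of level at least $j$ has size at most $Nu_j/2$ and receives at most $\frac58Nu_j$ vertices. The bins of earlier levels together receive at most $\frac54\cdot\frac13Nu_jm_j$ vertices.

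Call a copy *broken* if no piece of $P$ contains more than $5/8$ of it. An unbroken copy of level $j$ sends more than $\frac58Nu_j$ vertices to bins of earlier levels. Hence at least $m_j/3$ copies of level $j$ are broken.

Among the partitionings of $H$ induced in broken copies take the cheapest, and let $x$ be its cost in $H$. Then $(J+1)x/3\le\mathrm{cost}(P)\le r(N^5)B$. By $(*)$ this partitioning yields the required cut. ■

Thus $r(n)=o(\log^{1.5}n)$ would improve the ratio $O(\sqrt{\log N})$ of Arora, Rao and Vazirani [ARV09].

## 3 Algorithm and Analysis

In this section $\varepsilon>0$, $B>0$ and $\delta=\varepsilon/7$.

### 3.1 Decomposing the graph

We start from the binary decomposition tree $T$ of [AR06]. Its nodes are subsets of $V$, which we call *clusters*. The root is $V$ and the leaves are single vertices. Every inner cluster $U$ is divided into two children $U'$ and $U''$ by a $\delta/2$-balanced cut. The capacity $c(U)$ of this cut is at most $\beta$ times the least capacity of a $\delta$-balanced cut of $G[U]$.

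With optimal cuts we have $\beta=1$. A tree with $\beta=O(\sqrt{\log n}/\delta)$ can be computed in randomized polynomial time, with high probability, by combining [LR99] and [ARV09]; see [AR06, Section 3.1].

A set $F$ of inner clusters is *closed* if it contains all ancestors of its members. Its *frontier* consists of the maximal clusters that are not in $F$. The frontier is a partitioning of cost $\sum_{U\in F}c(U)$. A cluster lies inside a piece of the frontier exactly if it is not in $F$. The children of a member of $F$ are unions of pieces of the frontier.

Let $Q$ be a partitioning. A cluster $U$ is *mixed* if no piece of $Q$ contains more than $(1-\delta)|U|$ of its vertices. Let $F_Q$ be the closed set of clusters that are mixed and have only mixed ancestors. We call the pieces of its frontier *slots*. The next lemma restates two steps from the proof of [AR06, Lemma 3] for arbitrary sizes.

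**Lemma 4** *Every $U\in F_Q$ satisfies $c(U)\le\beta\,\mathrm{cost}_U(Q)$. The slots fit the piece sizes of $Q$ with factor $1/(1-\delta)$.*

*Proof.* The first statement follows from $(*)$. A slot is not mixed, so we can assign it to a piece of $Q$ that contains more than a $(1-\delta)$-fraction of it. This gives the second. ■

The *class* of a cluster $U$ is $\mathrm{cl}(U)=\lfloor\log_{1+\delta/2}|U|\rfloor$. The sizes of two clusters of the same class differ by a factor of at most $1+\delta$. Since $(1-\delta/2)(1+\delta/2)<1$, a child has a smaller class than its parent. Hence distinct clusters of the same class are disjoint.

### 3.2 The algorithm

The algorithm grows a closed set $F$ from the root. When it considers a cluster $X$, it looks only at descendants of comparable size.

**Definition 5** *The window $W(X)$ is the set of inner clusters $U\subseteq X$ with $|U|\ge\delta|X|$. An offer is a pair $(X,U)$ with $U\in W(X)$. Its price and its type are*
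$$p(X,U)=\max\{c(Y):U\subseteq Y\subseteq X\}\qquad\text{and}\qquad\big(\mathrm{cl}(X),\mathrm{cl}(U),\mathrm{cl}(U'),\mathrm{cl}(U'')\big).$$
*Accepting the offer adds all clusters $Y$ with $U\subseteq Y\subseteq X$ to $F$.*

A nonempty window is a subtree rooted at $X$. The $|W(X)|+1$ clusters directly below it are disjoint, and each has at least $\delta^2|X|/2$ vertices. Therefore $|W(X)|\le2/\delta^2$. We set
$$A=\frac{2\beta B}{\delta^2}\qquad\text{and}\qquad K=\Big(2+\frac1\delta\Big)A .$$

The algorithm starts with $F=\emptyset$ and performs the following round for $\ell=\mathrm{cl}(V),\dots,1,0$.

1. Let $\mathcal X_\ell$ be the set of clusters of class $\ell$ in the current frontier.
2. For each type, list the offers $(X,U)$ of this type with $X\in\mathcal X_\ell$ and price at most $A$, in order of nondecreasing price.
3. From each list accept the longest initial segment of total price at most $K$.

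The set $F$ stays closed. The output $P$ is its final frontier.

### 3.3 Exchanging clusters

**Lemma 6** *The partitioning $P$ is $(B,\varepsilon)$-universal.*

*Proof.* Fix $Q$ with $\mathrm{cost}(Q)\le B$. We use the slots as bins and show that $P$ fits them with factor $1+5\delta$. By Lemma 4 this suffices, because $(1+5\delta)/(1-\delta)\le1+7\delta$.

A piece of $P$ that is not in $F_Q$ lies inside a slot. The difficulty comes from the pieces of $P$ that belong to $F_Q$, which we call *conflict pieces*. A cluster $U$ is *missed* if $U\in F_Q\cap W(X)$ for a conflict piece $X$. This $X$ is unique, and we write $p(U)=p(X,U)$. Every conflict piece is itself missed.

**Claim 7** *Let $\mathcal X$ be a family of disjoint clusters. The offers $(X,U)$ with $X\in\mathcal X$ and $U\in F_Q$ have total price at most $A$. In particular, $\sum_{U\text{ missed}}p(U)\le A$.*

*Proof.* For such an offer, all clusters between $U$ and $X$ are in $F_Q$. Lemma 4 gives $p(X,U)\le\beta\,\mathrm{cost}_X(Q)$. There are at most $2/\delta^2$ offers for each $X$, and $\sum_{X\in\mathcal X}\mathrm{cost}_X(Q)\le B$. ■

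Let $U$ be a missed cluster in the conflict piece $X$. A *substitute* for $U$ is a cluster $Y\notin F_Q$ such that an offer $(X^*,Y)$ of the same type as $(X,U)$ was accepted. A substitute lies inside a slot. It belongs to $F$, so its children are unions of pieces of $P$. Moreover, $Y,Y',Y''$ have the same classes as $U,U',U''$. Let $N(U)$ be the number of substitutes for $U$.

**Claim 8** *Every missed cluster has a substitute, and $\sum_{U\text{ missed}}1/N(U)\le\delta$.*

*Proof.* Let $U$ be missed in $X$, and let $\ell=\mathrm{cl}(X)$. From round $\ell$ on, only clusters of class at most $\ell$ enter $F$. So the proper ancestors of $X$ entered $F$ earlier, and $X\in\mathcal X_\ell$. By Claim 7 the offer $(X,U)$ has price at most $A$, so it was listed. It was not accepted, since $X\notin F$.

The accepted offers $(X^*,Y)$ of this list therefore have total price more than $K-A$, and each has price at most $p(U)$. By Claim 7, applied to $\mathcal X_\ell$, those with $Y\in F_Q$ have total price at most $A$. The others give distinct substitutes for $U$. Hence
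$$N(U)\,p(U)>K-2A=A/\delta .$$
This shows $N(U)\ge1$ and $1/N(U)\le\delta\,p(U)/A$. Summing over $U$ and using Claim 7 again completes the proof. ■

The sum in Claim 8 runs over the missed clusters of all sizes at once. This is why the imbalance does not grow with the height of $T$.

A *crumb* is a cluster of $F_Q$ that is not missed but whose parent is missed. The crumbs in a conflict piece $X$ are disjoint, and each has fewer than $\delta|X|$ vertices. We refer to missed clusters and crumbs together as *jobs*. Every child of a missed cluster is a job or a slot.

**Claim 9** *We can assign a slot $Z(U)$ to every job $U$, and declare some missed clusters to be exchanged, so that the following holds.*

1. *A slot that is assigned a job contains a substitute for some missed cluster.*
2. *Each slot is assigned at most one exchanged job $U$, and it then contains a substitute $Y(U)$ for $U$.*
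3. *The other jobs assigned to a slot $Z$ have total size at most $3\delta(1+\delta)|Z|$.*

*Proof.* We start with a fractional assignment. A missed cluster $U$ sends a $1/N(U)$-fraction of itself to the slot of each of its substitutes. A crumb in the conflict piece $X$ is distributed in the same proportions as $X$.

The substitutes for $U$ are disjoint and have size at least $|U|/(1+\delta)$. So $U$ puts load at most $(1+\delta)|Z|/N(U)$ on a slot $Z$. The crumbs in $X$ together put no more load on $Z$ than $X$ does. By Claim 8 the total load of $Z$ is at most $2\delta(1+\delta)|Z|$.

We round as in [LST90]. Consider the bipartite graph of job–slot pairs that carry positive load. Shifting load alternately along a cycle preserves the total of every job and every slot, and can be continued until an edge disappears. So we may assume that this graph is a forest. Root every tree that has an edge at a job. A job without children is carried entirely by its parent slot, and we assign it there. Every other job is assigned to one of its child slots, and we call it the *extra* job of that slot.

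Each slot $Z$ now has at most one extra job, and its other jobs have total size at most $2\delta(1+\delta)|Z|$. Since only pairs with positive initial load are used, property 1 holds.

If the extra job of $Z$ is a missed cluster $U$, then $Z$ contains a substitute for $U$, and we declare $U$ exchanged. If it is a crumb in $X$, then $Z$ contains a substitute for $X$, and the crumb has size at most $\delta|X|\le\delta(1+\delta)|Z|$. This gives properties 2 and 3. ■

We now pack $P$. First we put every piece that is not a conflict piece into the slot that contains it. The clusters $Y(U)$ lie in different slots, so they are disjoint. At this point each $Y(U)$ sits entirely in the bin $Z(U)$.

The conflict pieces are inserted by a recursive procedure $\mathrm{place}(C,U)$. Here $U$ is a job or a slot, and $C$ is a cluster of the same class as $U$ that is a union of currently unpacked pieces.

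- If $U$ is a slot, put $C$ into the bin $U$.
- If $U$ is a job that is not exchanged, put $C$ into the bin $Z(U)$.
- If $U$ is exchanged, put $C$ into the bin $Z(U)$ and take $Y=Y(U)$ out of it. Then call $\mathrm{place}(Y',U')$ and $\mathrm{place}(Y'',U'')$.

We call $\mathrm{place}(X,X)$ for every conflict piece $X$. The second argument descends in $T$, and the conflict pieces are disjoint. So the procedure terminates, and no cluster occurs twice as second argument. In particular, each $Y(U)$ is still in its bin when it is taken out. At the end all pieces are packed.

It remains to bound the load of a slot $Z$. Suppose first that $Z$ lies inside a conflict piece. Then it starts empty. It contains no member of $F$ and hence no substitute, so it is assigned no job. It receives at most one cluster, of size at most $(1+\delta)|Z|$.

Any other slot starts with load at most $|Z|$ and never occurs as second argument. An exchange increases its load by $|C|-|Y|\le\delta|Z|$. The other jobs increase it by at most $3\delta(1+\delta)^2|Z|\le4\delta|Z|$. The final load is at most $(1+5\delta)|Z|$, which proves the lemma. ■

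### 3.4 Cost and Running Time

The sizes in an interval $[\delta^2s/2,s]$ belong to at most $w=O(\frac1\delta\log\frac1\delta)$ classes. The classes of $U'$ and $U''$ leave at most two possibilities for the class of $U$, so a round has $O(w^2)$ lists. An accepted offer adds at most $w$ clusters to $F$, and each of them contributes at most the price of the offer to the cost.

One round therefore costs
$$O(w^3K)=O\big(\beta B\,\delta^{-6}\log^3(1/\delta)\big),$$
and there are $O(\log n/\delta)$ rounds. Once $T$ is known, the algorithm only has to price and sort $O(n^2)$ offers. Together with Lemma 6 we obtain our main result.

**Theorem 10** *Let $0<\varepsilon\le1/4$ and $B>0$. Every graph has a $(B,\varepsilon)$-universal partitioning of cost $O(\log n/\varepsilon^8)\cdot B$. A randomized algorithm finds, with high probability, one of cost $O(\log^{1.5}n/\varepsilon^9)\cdot B$ in time polynomial in the input size and $1/\varepsilon$.*

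With Theorem 2 this gives $\rho(n,\varepsilon)=\Theta(\log n)$ for every fixed $\varepsilon$ in this range. The budget need not be known either.

**Corollary 11** *Let $0<\varepsilon\le1/4$. In randomized time polynomial in the input size and $1/\varepsilon$ one can compute a chain of successively finer partitionings that has the following property with high probability. For every size vector $\vec b$, some member of cost $O(\log^{1.5}n/\varepsilon^9)\cdot\mathrm{OPT}(\vec b)$ fits $\vec b$ with factor $1+\varepsilon$. Given $\vec b$, such a member and its packing can be found from the piece sizes alone, in time $2^{O(\frac1\varepsilon\log^4\frac1\varepsilon)}$ plus a polynomial.*

*Proof.* Assume that the capacities are positive integers. Let $P_{-1}$ consist of the components of $G$. For $i=0,1,\dots$, until $2^i$ exceeds the total capacity, let $P_i$ be the common refinement of $P_{i-1}$ and a $(2^i,\varepsilon/3)$-universal partitioning from Theorem 10. Summing a geometric series gives $\mathrm{cost}(P_i)=O(\log^{1.5}n/\varepsilon^9)\cdot2^i$.

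If $\mathrm{OPT}(\vec b)=0$, then $P_{-1}$ fits $\vec b$ with factor 1. Otherwise $P_i$ fits it with factor $1+\varepsilon/3$ for $i=\lceil\log_2\mathrm{OPT}(\vec b)\rceil$.

Finding the best factor for given pieces is makespan minimization on machines of speeds $b_1,\dots,b_k$. It can be approximated within $1+\varepsilon/3$ in the stated time [JKV20]. We run this algorithm on the at most $n$ distinct members of the chain and return the first for which it reaches factor $1+\varepsilon$. The factor $n$ in the running time is absorbed, since $n2^x\le n^2+2^{2x}$. ■

For equal sizes only a few rounds are needed. Let $\vec b_k$ consist of $k$ entries $\lceil n/k\rceil$.

**Corollary 12** *Let $0<\varepsilon\le1/4$ and $B>0$. Every graph has a partitioning of cost $O(B/\varepsilon^8)$ that fits $\vec b_k$ with factor $1+\varepsilon$ for all $k\le n$ with $\mathrm{OPT}(\vec b_k)\le B$.*

*Proof.* Let $k^*$ be the largest such $k$, and let $s=\lceil n/k^*\rceil$. At cost at most $B$ we cut $G$ into pieces of size at most $s$, and we build a tree with $\beta=1$ on each piece. Nothing above uses that $T$ has a single root. We perform only the $O(w)$ rounds for the classes of the sizes in $[\delta s,s]$. The total cost is $B+O(w^4K)=O(B/\varepsilon^8)$.

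Fix $k$, and let $Q$ be optimal for $\vec b_k$. Set aside the conflict pieces whose round was not performed. They have fewer than $\delta s$ vertices. The proof of Lemma 6 packs all other pieces into $\vec b_k$ with factor $1+\varepsilon$. As in [AR06], we add each remaining piece to a bin of load less than $n/k$. That load stays below $n/k+\delta s\le(1+\varepsilon)\lceil n/k\rceil$. ■

## 4 Small Imbalance and Exact Sizes

Theorem 10 is far from Theorem 2 when $\varepsilon$ is small, and it says nothing about $\varepsilon=0$. We now give a different, non-constructive argument. It rests on the fact that there are few essentially different lists of piece sizes.

**Lemma 13** *Let $H\ge1$ be an integer. Suppose that each partitioning of $V$ is given one of at most $2^H$ signatures, and that $P\to_\nu P^*$ whenever $P$ and $P^*$ have the same signature. Then the following hold for every $B$.*

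1. *There is a random partitioning $P$ of cost at most $HB$ such that $\Pr[P\to_\nu Q]\ge1/2$ for each $Q$ of cost at most $B$.*
2. *There is a partitioning $P$ of cost at most $H(H+1)B$ such that $P\to_{\nu^2}Q$ for all $Q$ of cost at most $B$.*

*Proof.* Let $\mu$ be any distribution over partitionings of cost at most $B$. Draw $H$ independent samples and form their common refinement, which costs at most $HB$. Some signature $\sigma$ occurs for this refinement with probability at least $2^{-H}$. Fix one outcome $P$ with signature $\sigma$.

Let $\mathcal Q_\sigma$ be the set of partitionings that have a refinement with signature $\sigma$. Whenever the signature $\sigma$ occurs, all $H$ samples lie in $\mathcal Q_\sigma$. Hence $\mu(\mathcal Q_\sigma)^H\ge2^{-H}$, that is, $\mu(\mathcal Q_\sigma)\ge1/2$. Moreover, $P\to_\nu Q$ for every $Q\in\mathcal Q_\sigma$. Since $\mu$ was arbitrary, the minimax theorem gives the first statement.

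For the second, choose one partitioning of cost at most $B$ from each signature that has one. Apply the argument above to the uniform distribution on these representatives, delete those with $P\to_\nu Q$, and repeat. After at most $H+1$ steps none is left. The common refinement of the partitionings found fits every representative with factor $\nu$, and hence every $Q$ of cost at most $B$ with factor $\nu^2$. ■

**Lemma 14** *There are signatures with $\nu=1$ and $H=O(\sqrt n)$. For $0<\varepsilon\le1/4$ there are signatures with $\nu=1+\varepsilon$ and $H=O(\frac1\varepsilon\log\frac1\varepsilon\cdot\log n)$.*

*Proof.* For $\nu=1$ we use the multiset of piece sizes. The integer $n$ has $2^{O(\sqrt n)}$ partitions [HR18].

For the second statement let $\gamma=1+\varepsilon/2$. Let $t=O(\frac1\varepsilon\log\frac1\varepsilon)$ be the least integer with $\gamma^{t-2}\ge4/\varepsilon^2$. A piece has *rank* $j$ if its size lies in $[\gamma^j,\gamma^{j+1})$. All ranks are at most $L=\lfloor\log_\gamma n\rfloor$. Let $n_j$ be the number of pieces of rank $j$, let $N_j=\sum_{i\ge j}n_i$, and let $h_j=\lfloor\log_2(1+N_j)\rfloor$. The signature consists of the numbers
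$$h_j\quad\text{and}\quad\big\lfloor n_j/2^{h_{j+t}}\big\rfloor\qquad(0\le j\le L).$$

The sequence $(h_j)$ is nonincreasing and bounded by $\log_2(n+1)$, so there are at most $(n+1)2^{L+1}$ choices for it. Given this sequence, $n_j<2^{h_j+1}$ leaves at most $2^{h_j+1-h_{j+t}}$ choices for the $j$-th quotient. The sum of these exponents telescopes to at most $L+1+t\log_2(n+1)$. This proves the bound on $H$.

Now let $P$ and $P^*$ have the same signature. Then for every $j$
$$n_j(P)-n_j(P^*)\le2^{h_{j+t}}-1\le N_{j+t}(P^*).$$
We use the pieces of $P^*$ as bins and match as many pieces of $P$ as possible to bins of their own rank. By the inequality, the remaining pieces of rank $j$ can be put into distinct bins of rank at least $j+t$. A bin of rank $i$ has size at least $\gamma^i$, and it receives at most
$$\gamma^{i+1}+\sum_{j\le i-t}\gamma^{j+1}\le\gamma^i\Big(\gamma+\frac{\gamma^{2-t}}{\gamma-1}\Big)\le(1+\varepsilon)\gamma^i$$
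vertices. ■

Combining the two lemmas with Theorem 2 gives the result of this section. For the bound on $\rho$ we apply Lemma 14 with $\varepsilon/3$.

**Theorem 15** *Let $n\ge16$. For $0\le\varepsilon\le n^{-1/2}$ we have $\bar\rho(n,\varepsilon)=\Theta(\sqrt n)$. For $n^{-1/2}\le\varepsilon\le1/4$ we have*
$$\Omega\Big(\frac{\log n}{\varepsilon\log(1/\varepsilon)}\Big)\le\bar\rho(n,\varepsilon)\le O\Big(\frac{\log(1/\varepsilon)\log n}{\varepsilon}\Big)\qquad\text{and}\qquad\rho(n,\varepsilon)=O\Big(\frac{\log^2(1/\varepsilon)\log^2n}{\varepsilon^2}\Big).$$

## 5 Conclusions

Nearly perfect balance does not require the cut to depend on the packing problem. For fixed $0<\varepsilon\le1/4$, one partitioning serves all size vectors within a budget at the optimal overhead $\Theta(\log n)$. The overhead $O(\log^{1.5}n)$ is achievable in randomized polynomial time, and any improvement would carry over to balanced separators.

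We have not determined how the deterministic overhead depends on $\varepsilon$. Up to logarithmic factors it lies between $1/\varepsilon$ and $1/\varepsilon^2$ for $\varepsilon\ge n^{-1/2}$, and the exponent 9 in our algorithm is probably far from optimal. For exact sizes we know only $\Omega(\sqrt n)\le\rho(n,0)\le n-1$. The upper bound follows by refining with cheap partitionings for as long as this creates new pieces. It remains open whether the bound $O(\sqrt n)$ of Theorem 15 can be reached without randomization.
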